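# Data-Independent Linear Convergence and Minimal Block Sizes for Kernel Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many dual variables a support vector machine (SVM) solver must update at once if its linear rate is to depend only on the number of examples $n$. For the Matérn kernel of non-integer smoothness $\nu$ on $\mathbb R^D$, the answer is exactly the finiteness number of Whitney's extension problem for $C^\nu(\mathbb R^D)$. Random blocks of this size contract the expected error by $1-1/\mathrm{poly}(n)$ for all data and all regularization parameters. With one variable fewer, every selection rule can be arbitrarily slow. The threshold is $3\cdot2^{D-1}$ for $\nu=3/2$, and we show that it grows as $2^{(1+o(1))D^m/m!}$ when $m=\lfloor\nu\rfloor\ge1$.

## 1 Motivation

Sequential minimal optimization (SMO) [11] updates two variables per iteration, the fewest that can preserve the equality constraint of the SVM dual. She and Schmidt [13] prove that random pairs give a linear rate, by splitting a feasible direction into two-variable directions with matching signs. Their constant depends on the data, because the pieces can have far more curvature than their sum.

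We ask how large the blocks must be for this dependence to disappear. For Matérn kernels the answer is a finite number that is independent of $n$, and we identify it with a classical constant from interpolation theory. We also prove a lower bound on that constant whose logarithm asymptotically matches the known upper bound.

## 2 Problem Definition

Fix a continuous, strictly positive definite kernel on $\mathbb R^D$, and let $K$ be its matrix at the points $z_1,\dots,z_n$. We study

$$\min_{x\in\mathcal X} f(x)=\tfrac12x^\top Kx-y^\top x,\qquad \mathcal X=\{x\mid l\le x\le u,\ \mathbf 1^\top x=0\},\tag{1}$$

where $y,l,u\in\mathbb R^n$ and $\mathcal X\neq\emptyset$. The SVM dual with an unregularized bias has labels $y_i=\pm1$ and bounds $0\le y_ix_i\le c$. We write $f^*$ for the optimal value.

A vector $d$ is *balanced* if $\mathbf 1^\top d=0$. For a function $F$ we put $\langle d,F\rangle=\sum_id_iF(z_i)$. The quantity $\|d\|_K=(d^\top Kd)^{1/2}$ is the supremum of $\langle d,F\rangle$ over the unit ball of the kernel's reproducing kernel Hilbert space (RKHS). The points are assumed distinct, except in the convergence rates, which also allow repeated points.

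The Matérn kernel of smoothness $\nu>0$ has spectral density proportional to $(1+|\omega|^2)^{-\nu-D/2}$, and its RKHS is the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$ [16]. A bandwidth parameter only rescales the data, so we omit it.

## 3 Block Coordinate Descent with Stable Conformal Realizations

Recall that $d'$ is *conformal* to $d$ if every nonzero $d'_i$ has the same sign as $d_i$. Earlier analyses [15, 10, 13] write a direction as a sum of sparse conformal pieces. We also require control of their kernel norms.

**Definition 1.** *A $(\tau,\Gamma)$-realization of a balanced vector $d$ is a decomposition $d=\sum_jd^j$ into balanced vectors conformal to $d$, each with at most $\tau$ nonzero entries, such that $\sum_j\|d^j\|_K\le\Gamma\|d\|_K$.*

Our threshold is defined without reference to signs.

**Definition 2.** *An integer $s\ge2$ is reducible if there is a constant $A_s$ with the following property. On any $s$ points, every balanced $d$ is a sum $e^1+\dots+e^s$ of balanced vectors with $e^i_i=0$ and $\|e^i\|_K\le A_s\|d\|_K$. The critical block size $\tau^*$ is the supremum of the integers that are not reducible.*

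Since 2 is never reducible, $\tau^*\ge2$. The next lemma shows that imposing signs does not require larger blocks.

**Lemma 1.** *If $n\ge\tau^*$, there is a constant $\Gamma_n$ such that every balanced vector on at most $n$ points has a $(\tau^*,\Gamma_n)$-realization.*

*Proof.* Suppose $d$ has $s>\tau^*$ nonzero entries. Apply Definition 2 on its support, and fix an index $j$ in the support. One of the pieces $e$ satisfies $e_j/d_j\ge1/s$. Let $t_-$ and $t_+$ be the least and greatest ratios $e_i/d_i$ on the support. Then $t_+\ge1/s$, and $t_-\le0$ because $e$ vanishes at one of these indices. Set

$$d'=\frac{e-t_-d}{t_+-t_-},\qquad d''=\frac{t_+d-e}{t_+-t_-}.\tag{2}$$

These vectors are balanced, conformal to $d$, and sum to $d$. Each has fewer than $s$ nonzero entries and norm at most $(sA_s+1)\|d\|_K$. Recursing gives the claim with $\Gamma_n=\prod_{\tau^*<s\le n}2(sA_s+1)$. ∎

The linear rates for random blocks [10, 13] and greedy pairs [12] contain a strong-convexity or proximal-PL constant of the instance. List and Simon [9] avoid such constants, but their rate is sublinear and depends on $c$. For single-coordinate updates without a bias, Gladin and Ibodova [5] give instance-specific rates and a family whose contraction factor tends to one. None of these works determines which block sizes admit a rate valid for all instances.

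### 3.1 Block Selection and Updates

Fix a block size $2\le\tau\le n$. On iteration $k$ we draw $b^k$ uniformly from the $\tau$-element subsets of $\{1,\dots,n\}$ and take

$$x^{k+1}\in\arg\min\{f(x)\mid x\in\mathcal X,\ x_i=x_i^k\text{ for }i\notin b^k\}.\tag{3}$$

For $\tau=2$ this is randomized SMO.

Our negative results apply to every *$\tau$-descent sequence*. By this we mean a feasible sequence that changes at most $\tau$ coordinates per step and never increases $f$. This includes all greedy and cyclic versions of (3).

## 4 Convergence Analysis

The upper bound follows the argument of [10, 13] with the kernel norm in place of the Euclidean norm, as in the stable splittings used for Schwarz methods [6].

**Lemma 2.** *Let $\tau_0\le\tau$ and $\Gamma\ge1$. Suppose every balanced vector on any $n$ points has a $(\tau_0,\Gamma)$-realization. Then on every instance of (1) with $n$ examples, the iterates (3) satisfy*

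$$\mathbb E[f(x^k)]-f^*\le\left(1-\frac1{\Gamma^2\binom n{\tau_0}}\right)^k(f(x^0)-f^*).\tag{4}$$

*Proof.* A uniform block of size $\tau$ contains a uniform block of size $\tau_0$, so we may assume $\tau=\tau_0$. Fix a feasible $x$ and a minimizer $x^*$, and take a realization of $d=x^*-x$. Assign each piece to a block containing its support, and let $d_b$ be the sum of the pieces assigned to $b$. Then $\sum_b\|d_b\|_K^2\le\Gamma^2\|d\|_K^2$.

By conformality, each entry of $d_b$ lies between $0$ and the corresponding entry of $d$. Hence $x+td_b$ is feasible for $t=\Gamma^{-2}$. If $\Delta_b$ is the decrease obtained by minimizing over $b$, then

$$\sum_b\Delta_b\ \ge\ -t\,\nabla f(x)^\top d-\frac{t^2}2\sum_b\|d_b\|_K^2\ \ge\ t\left(-\nabla f(x)^\top d-\tfrac12\|d\|_K^2\right)=\frac{f(x)-f^*}{\Gamma^2}.$$

The first and last expressions are continuous in $z_1,\dots,z_n$, since the feasible sets are compact and do not depend on the points. The inequality between them therefore extends to repeated points. Averaging over blocks and iterating gives (4). ∎

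Conversely, an integer that is not reducible yields classification problems on which the method stalls at its usual starting point.

**Lemma 3.** *Suppose $n\ge3$ is not reducible, and let $0<\eta<1/2$. There is an SVM dual with $n$ examples and $f(0)>f^*$ on which every $(n-1)$-descent sequence from $x^0=0$ satisfies*

$$f(x^k)-f^*\ge(1-8\eta k)(f(x^0)-f^*).\tag{5}$$

*Proof.* We work in the space of balanced vectors with inner product $\langle d,e\rangle_K=d^\top Ke$. Let $\xi_i\neq0$ represent the $i$th coordinate, so that $\langle\xi_i,d\rangle_K=d_i$.

Suppose the angle between some $\xi_i$ and $\xi_j$ has sine at least $\eta$. Let $v$ be the projection of $\hat\xi_i=\xi_i/\|\xi_i\|_K$ onto $\xi_j^\perp$. For a balanced $d$, set

$$e^j=\frac{\langle d,\hat\xi_i\rangle_K}{\|v\|_K^2}\,v,\qquad e^i=d-e^j.$$

Then $e^j_j=e^i_i=0$, and both norms are at most $(1+1/\eta)\|d\|_K$. If such a pair existed for every set of $n$ points, $n$ would be reducible. We can therefore choose points for which all these sines are below $\eta$.

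Define

$$y_i=\operatorname{sign}\langle\xi_i,\xi_1\rangle_K,\qquad x^*=\sum_iy_i\xi_i.$$

Each $y_i\xi_i$ lies within angle $\arcsin\eta$ of $\xi_1$, and hence so does $x^*\ne0$. The angle between $x^*$ and $y_i\xi_i$ is thus acute, with sine at most $2\eta$. In particular $y_ix_i^*>0$, so $x^*$ is feasible for $c\ge\|x^*\|_\infty$. For balanced $x$ we have $y^\top x=\langle x^*,x\rangle_K$. It follows that $x^*$ is optimal and $f(x)-f^*=\frac12\|x-x^*\|_K^2$.

A descent sequence from $0$ stays within distance $\|x^*\|_K$ of $x^*$, so its steps have norm at most $2\|x^*\|_K$. Each step fixes some coordinate $i$ and is therefore orthogonal to $\xi_i$. Its inner product with $x^*$ is then at most $4\eta\|x^*\|_K^2$, which gives

$$f(x^k)-f^*\ge\tfrac12\|x^*\|_K^2-\langle x^k,x^*\rangle_K\ge\tfrac12(1-8\eta k)\|x^*\|_K^2.\qquad∎$$

Together, the three lemmas give a dichotomy for every kernel.

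**Theorem 1.** *If $\tau\ge\tau^*$, the iterates (3) converge linearly in expectation with a factor depending only on $n$ and the kernel. If $2\le\tau<\tau^*$, there is a fixed $n$ such that, for every $0<\eta<1/2$, some SVM dual with $n$ examples forces (5) for all $\tau$-descent sequences from $0$. When $\tau^*$ is finite we may take $n=\tau^*$.*

For example, the Gaussian kernel $e^{-|z-z'|^2/2}$ has $\tau^*=\infty$. Place $n\ge3$ points at $0,\delta,\dots,(n-1)\delta$ on a line, and let $d$ be the finite difference of order $n-1$. Then $\|d\|_\infty\ge1$, and $\|d\|_K=O(\delta^{n-1})$ because the feature map is smooth. On this line the RKHS contains $e^{-t^2/2}p(t)$ for every polynomial $p$. Taking $p$ to be a Lagrange polynomial shows that any $e$ supported on $n-1$ of the points has $\|e\|_\infty=O(\delta^{2-n})\|e\|_K$. Reducibility would imply $1=O(\delta)$, which fails as $\delta\to0$.

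## 5 Matérn Kernels

From now on $\nu=m+\alpha$, where $m\ge0$ is an integer and $0<\alpha<1$. The letter $C$ and the $O(\cdot)$ notation hide dependence on $\nu$ and $D$ only. The Hölder seminorm and norm are

$$[F]=\max_{|\beta|=m}\sup_{z\ne z'}\frac{|\partial^\beta F(z)-\partial^\beta F(z')|}{|z-z'|^\alpha},\qquad \|F\|_{C^\nu}=\max_{|\beta|\le m}\|\partial^\beta F\|_\infty+[F].$$

We write $J_zF$ for the Taylor polynomial of degree $m$ at $z$. We fix a smooth cutoff $0\le\theta\le1$ that is supported in the unit ball and equals 1 for $|z|\le1/2$.

For a finite set $S$, let $\|h\|_S=\inf\{\|F\|_{C^\nu}\mid F=h\text{ on }S\}$. The *finiteness number* $W(\nu,D)$ is the least $W$ for which, with some constant $C$,

$$\|h\|_Z\le C\max_{S\subseteq Z,\ |S|\le W}\|h\|_S\qquad\text{for all finite }Z\subset\mathbb R^D\text{ and }h:Z\to\mathbb R.\tag{6}$$

We use the following published facts.

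- $W$ is finite (Fefferman [3]).
- $W\le2^{\binom{D+m}m}$ (Shvartsman [14]; see Bierstone and Milman [1] for integer smoothness).
- $W=3\cdot2^{D-1}$ when $m=1$ (Brudnyi and Shvartsman [2]).

For $m=0$ it is classical that $W=2$. Our interest is in $m\ge1$, which includes the standard choices $\nu=3/2$ and $\nu=5/2$.

**Theorem 2.** *For the Matérn kernel of non-integer smoothness $\nu$ on $\mathbb R^D$, the following hold.*

*(i) The critical block size is $\tau^*=W(\nu,D)$.*

*(ii) There is $p=p(\nu,D)$ such that, for $\tau^*\le\tau\le n$ and every instance of (1),*
$$\mathbb E[f(x^k)]-f^*\le(1-n^{-p})^k(f(x^0)-f^*).$$

*(iii) If $m\ge1$ and $D\ge2$, then*
$$(m+1)\,2^{\binom{D+m-2}{m}}\ \le\ \tau^*\ \le\ 2^{\binom{D+m}{m}}.$$
*In particular, $\log_2\tau^*\sim D^m/m!$ as $D\to\infty$ with $\nu$ fixed.*

For instance, with $\nu=3/2$ in the plane, blocks of six variables reach expected relative error $\varepsilon$ in $\mathrm{poly}(n)\log(1/\varepsilon)$ iterations on all data. Blocks of five can be arbitrarily slow on six examples.

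Conformality is dual to interpolation with one-sided constraints. For integer smoothness, finiteness principles with such constraints are proved in [4, 8]. We do not use them, since we need fractional smoothness and the exact threshold.

### 5.1 Identifying the Critical Block Size

Let $\|d\|_*=\sup\{\langle d,F\rangle\mid\|F\|_{C^\nu}\le1\}$. On vectors supported in $S$, this is the dual norm of $\|\cdot\|_S$. We compare it with the kernel norm using a Whitney-type extension.

**Lemma 4.** *On any $n$ points, $C^{-1}\|d\|_K\le\|d\|_*\le Cn^2\|d\|_K$.*

*Proof.* Write $H=H^{\nu+D/2}$. The first inequality is the Sobolev embedding $H\subset C^\nu$, which holds because $\nu$ is not an integer. For the second, given $\|F\|_{C^\nu}\le1$, we build a function of $H$-norm $O(n^2)$ that agrees with $F$ on the data set $Z$.

Take a smooth, compactly supported $\varphi$ whose integer translates sum to 1. For $Q=(j,a)$ with $j\ge0$ and $a\in\mathbb Z^D$, put $\varphi_Q(z)=\varphi(2^jz-a)$. Keep only those $Q$ for which the support of $\varphi_Q$ meets $Z$. Choose a data point $z_Q$ in that support and set $P_Q=J_{z_Q}F$.

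Let $G_j=\sum\varphi_QP_Q$, summed over level $j$. For large $j$ we have $G_j=F$ on $Z$. Also $\|G_0\|_H=O(n)$, and on $Z$,

$$G_{j+1}-G_j=\sum_{Q\text{ at level }j}\ \sum_{Q'\text{ at level }j+1}\varphi_Q\varphi_{Q'}(P_{Q'}-P_Q).\tag{7}$$

In a nonzero term, $\delta=|z_Q-z_{Q'}|$ satisfies $0<\delta\le C2^{-j}$. Taylor's theorem gives $|\partial^\beta(P_{Q'}-P_Q)(z_Q)|\le C\delta^{\nu-|\beta|}$ for $|\beta|\le m$. The term therefore equals $g(2^j(z-z_Q))$, where $g$ is supported in a ball of fixed radius and its derivatives up to order $\lceil\nu+D/2\rceil$ are $O(2^{-j\nu}(2^j\delta)^\alpha)$. Dilation by $2^j$ multiplies the $H$-norm by at most $2^{j\nu}$, so the term has norm $O((2^j\delta)^\alpha)$.

Each ordered pair of data points occurs as $(z_Q,z_{Q'})$ in $O(1)$ terms per level. Its total contribution is a geometric series over $2^j\delta\le C$, which is $O(1)$. Adding all terms on the right of (7) to $G_0$ gives the required function. ∎

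*Proof of Theorem 2(i).* For $s\ge2$, let $\mathrm F(s)$ be the statement that, for some $A$,

$$\|h\|_Z\le A\max_{z\in Z}\|h\|_{Z\setminus\{z\}}\qquad\text{whenever }|Z|=s.$$

Two nearby points with different values show that $\mathrm F(2)$ fails, so $W\ge2$. By (6), $\mathrm F(s)$ holds for $s>W$. By minimality of $W$, it fails for $s=W$. It thus suffices to show that $\mathrm F(s)$ is equivalent to reducibility for $s\ge3$.

By finite-dimensional duality, $\mathrm F(s)$ says that every vector $d$ on $s$ points is a sum $\sum_ie^i$ with $e^i_i=0$ and $\sum_i\|e^i\|_*\le A\|d\|_*$. Lemma 4 lets us exchange the two norms, so only balance remains to be checked. We use $|\mathbf 1^\top e|\le\|e\|_*\le\|e\|_1$.

Assume $\mathrm F(s)$ and let $d$ be balanced. Balance each $e^i$ by subtracting $\mathbf 1^\top e^i$ from a coordinate other than $i$. The subtracted amounts form a balanced vector of 1-norm at most $A\|d\|_*$. This vector splits into balanced two-point vectors with the same total 1-norm. Each of these omits an index because $s\ge3$, so it can be added to the corresponding piece. Hence $s$ is reducible.

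Conversely, assume $s$ is reducible. Given any $d$, subtract $\mathbf 1^\top d$ from its first coordinate and decompose the result. Returning the subtracted one-point vector to $e^2$ gives $\mathrm F(s)$. ∎

### 5.2 A Polynomial Rate

Lemma 1 removes one point at a time, so its constant is at least exponential in $n$. To get a polynomial rate we remove a fixed fraction of the points in each split. The nested balls below come from a standard packing argument [7], and the dimension count is a dual form of the Helly arguments in [1, 14].

**Lemma 5.** *There is $s_0=s_0(\nu,D)$ such that every balanced $d$ with $s>s_0$ nonzero entries is a sum of two balanced vectors conformal to $d$, each having at most $(1-1/s_0)s$ nonzero entries and $\|\cdot\|_*$-norm at most $C\|d\|_*$.*

*Proof.* Choose $P$ so that $P$ balls of radius $1/2$ cover a ball of radius 6. Set $L=\binom{D+m}m+2$ and $s_0=(2P)^L$.

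Let $Z_0$ be the set of points supporting $d$. For $0\le j<L$, choose a smallest closed ball containing at least $|Z_j|/(2P)$ points of $Z_j$. Let $Z_{j+1}$ be the points of $Z_j$ in this ball. Its radius $r_{j+1}$ is positive because $|Z_j|/(2P)>1$.

By minimality and the choice of $P$, the concentric ball of radius $6r_{j+1}$ contains fewer than half of the points of $Z_j$. Let $Y_j$ be the points of $Z_j$ outside it, and put $Y_L=Z_L$. Every $Y_j$ has at least $s/s_0$ points.

Fix $o\in Z_L$. The set $Z_{j+1}$ lies within distance $2r_{j+1}$ of $o$, while $Y_j$ lies beyond distance $5r_{j+1}$. In particular $5r_{j+1}<2r_j$ for $1\le j<L$. Define

$$\theta_0=1,\qquad\theta_j(z)=\theta\!\left(\frac{z-o}{4r_j}\right)\quad(1\le j\le L),\qquad\theta_{L+1}=0.$$

The functions $\chi_j=\theta_j-\theta_{j+1}$, for $0\le j\le L$, are nonnegative and sum to 1. Moreover $\chi_j=1$ on $Y_j$.

Consider $\psi=\sum_jt_j\chi_j$ with $t_0=0$, and let $e_i=\psi(z_i)d_i$. We require that $e$ be balanced and that $\langle e,\theta(\cdot-o)q\rangle=0$ for every polynomial $q$ of degree at most $m$. These are $L-1$ homogeneous equations in $L$ unknowns, so there is a solution with $\max_j|t_j|=1$.

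We claim that $\|e\|_*\le C\|d\|_*$. Let $\|F\|_{C^\nu}\le1$ and put $G=F-\theta(\cdot-o)J_oF$. Then $\|G\|_{C^\nu}\le C$, $J_oG=0$, and $\langle e,F\rangle=\langle d,\psi G\rangle$. It therefore suffices to bound the $C^\nu$-norm of $\theta((\cdot-o)/R)\,G$ uniformly in $R>0$.

For $R\ge1$ this follows from the product rule. For $R<1$, the function $\tilde G(z)=R^{-\nu}G(o+Rz)$ has $[\tilde G]=[G]$ and $J_0\tilde G=0$. Taylor's theorem gives $\|\theta\tilde G\|_{C^\nu}\le C$. Undoing the scaling multiplies derivatives of order $|\beta|$ by $R^{\nu-|\beta|}\le1$ and preserves the seminorm. This proves the claim.

Finally, apply (2) with $t_-=\min_jt_j\le0$ and $t_+=\max_jt_j\ge0$, noting that $t_+-t_-\ge1$. Both resulting vectors are conformal to $d$, since $t_-\le\psi\le t_+$. Each vanishes on one of the sets $Y_j$ and has norm at most $\|e\|_*+\|d\|_*$. ∎

*Proof of Theorem 2(ii).* Apply Lemma 5 recursively until every piece has at most $s_0$ nonzero entries. The recursion has depth at most $\lceil s_0\ln n\rceil$, and each level multiplies the sum of the norms by at most a constant. The $\|\cdot\|_*$-norms of the final pieces thus sum to at most $n^{O(1)}\|d\|_*$. By Lemma 4, their kernel norms sum to at most $n^{O(1)}\|d\|_K$.

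Applying Lemma 1 to these pieces of bounded size costs a further constant factor. Every balanced vector therefore has a $(\tau^*,n^{O(1)})$-realization, and Lemma 2 completes the proof. ∎

### 5.3 Growth with the Dimension

The upper bound in Theorem 2(iii) follows from part (i) and [14]. For the lower bound, we construct sets that determine a certain derivative of order $m$ and cease to determine it when any point is removed. Each new derivative doubles the set.

Repeated doubling also underlies the known sharpness result for $m=1$ [2]. For general $m$, we use a one-parameter group of diagonal maps to pass through all derivatives of order $m$ in $D-1$ of the variables. We are not aware of an earlier lower bound on $W$ of this order for $m\ge2$.

Write $z=(w_0,w_1,\dots,w_{D-1})$. Put $a=(4,0,\dots,0)$, $v=(0,1,\dots,1)$, $\lambda_j=(m+1)^j$, and

$$E_sz=(w_0,e^{\lambda_1s}w_1,\dots,e^{\lambda_{D-1}s}w_{D-1}).$$

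Let $\mathcal H$ be the space of homogeneous polynomials of degree $m$ in $w_1,\dots,w_{D-1}$. Its dimension is $M=\binom{D+m-2}m$. By an *$m$-functional* we mean a linear combination of derivatives of order exactly $m$ at the origin. Fix norms $|\cdot|$ on these two finite-dimensional spaces, and define the $m$-functionals

$$\Lambda_tF=\frac{d^t}{ds^t}\bigg|_{s=0}\frac1{m!}\,(\partial_{E_sv})^mF(0),\qquad 0\le t<M.$$

For $q\in\mathcal H$, the value $\Lambda_tq$ is the $t$th derivative of $s\mapsto q(E_sv)$ at zero. On a monomial $w^\beta$ it equals $(\sum_j\lambda_j\beta_j)^t$. The numbers $\sum_j\lambda_j\beta_j$ are distinct, so the Vandermonde determinant shows that $\Lambda_0,\dots,\Lambda_{M-1}$ form a basis of $\mathcal H^*$.

Let $q_0,\dots,q_{M-1}$ be the dual basis. The function $s\mapsto q_j(E_sv)$ vanishes to order $j$ at zero, and its $i$th derivative at $\sigma$ is $\Lambda_i(q_j\circ E_\sigma)$. Hence, for small $\sigma$,

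$$q_j\circ E_\sigma=\sum_{i<j}O(|\sigma|^{j-i})\,q_i+\sum_{i\ge j}O(1)\,q_i.\tag{8}$$

For a finite set $S$ in the ball $B(0,1/2)$, define the following seminorm on $\mathcal H$:

$$N_S(q)=\inf\{[F]\mid \operatorname{supp}F\subseteq B(0,1),\ F=q\text{ on }S\}.$$

Taking $F=\theta q$ shows that $N_S(q)\le C|q|$.

**Lemma 6.** *For each $0\le t<M$ there is a constant $C_t$ with the following property. For every $0<\varepsilon<1/2$, there are a set $S\subset B(0,\varepsilon)$ of $(m+1)2^t$ points, a vector $d$ on $S$, and an $m$-functional $\Lambda$ with $|\Lambda-\Lambda_t|\le\varepsilon$, such that*

*(a) $|\langle d,F\rangle-\Lambda F|\le C_t[F]$ whenever $F$ is $m$ times continuously differentiable and $[F]<\infty$;*

*(b) $N_S(q_j)\le\varepsilon$ for all $j>t$;*

*(c) $N_{S\setminus\{z\}}(q_t)\le\varepsilon$ for all $z\in S$.*

*Proof.* For $t=0$, take $S=\{0,\rho v,\dots,m\rho v\}$ with $\rho$ small. Let $\Lambda=\Lambda_0$, and let $d$ be the divided difference of order $m$ along this line. Property (a) follows from the mean value theorem for divided differences. For $j>0$, the polynomial $q_j$ vanishes on the line, which gives (b).

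We also have $q_0(\ell v)=\ell^m$. At any $m$ of the nodes, $\ell^m$ agrees with a polynomial in $\ell$ of degree below $m$ whose coefficients are $O(\rho)$. Substituting $\ell=w_1$ and multiplying by $\theta$ gives (c).

Now assume the lemma for some $t\le M-2$. Take a small $\sigma>0$, and let $S,d,\Lambda$ be given by the lemma with $\varepsilon=\sigma^2$. Define

$$Tz=a+E_\sigma z,\qquad r=\sigma^{1/\alpha},\qquad S'=r\,(S\cup TS).$$

The set $S'$ has $2|S|$ points and lies in $B(0,6r)$.

*Property (a).* Write $F_r(z)=F(rz)$, so that $[F_r]=r^\nu[F]$. Define $d'$ on $S'$ and the $m$-functional $\Lambda'$ by

$$\langle d',F\rangle=\frac{\langle d,F_r\circ T\rangle-\langle d,F_r\rangle}{\sigma r^m},\qquad \Lambda'F=\frac{\Lambda(F\circ E_\sigma)-\Lambda F}{\sigma}.$$

The derivatives of order $m$ of $F_r$ at $a$ and at $0$ differ by $O(r^\nu[F])$. Applying (a) to $F_r\circ T$ and to $F_r$ therefore gives

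$$|\langle d',F\rangle-\Lambda'F|=O\!\left(\frac{r^\nu}{\sigma r^m}\right)[F]=O(1)[F],$$

with a constant independent of $\sigma$. If $\Lambda$ were equal to $\Lambda_t$, then $\Lambda'$ would be a difference quotient for $\Lambda_{t+1}$. Since $|\Lambda-\Lambda_t|\le\sigma^2$, we obtain $|\Lambda'-\Lambda_{t+1}|=O(\sigma)$.

*Properties (b) and (c).* For $S_1,S_2\subseteq S$ and $q\in\mathcal H$, we claim that

$$N_{r(S_1\cup TS_2)}(q)\le\frac C\sigma\Big(N_{S_1}(q)+N_{S_2}(q\circ E_\sigma)\Big).\tag{9}$$

Let $F_1$ and $F_2$ be admissible for the two terms on the right. The functions $F_1$ and $F_2\circ T^{-1}$ are supported in the disjoint sets $B(0,1)$ and $TB(0,1)$, both inside $B(0,6)$. Since $q$ does not involve $w_0$, their sum $F$ equals $q$ on $S_1\cup TS_2$. By homogeneity, $r^mF(\cdot/r)$ is admissible on the left, and its seminorm is $[F]/\sigma$. This proves (9).

Combining (8), the bound $N_S(q)\le C|q|$, and the induction hypothesis gives

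$$N_S(q_j\circ E_\sigma)=O(\sigma^2)\quad(j\ge t+2),\qquad N_{S\setminus\{z\}}(q_{t+1}\circ E_{\pm\sigma})=O(\sigma^2)\quad(z\in S).$$

Together with (b) and (9), the first estimate yields $N_{S'}(q_j)=O(\sigma)$ for $j\ge t+2$.

Now remove one point from $S'$. If it belongs to $rTS$, apply (9) to $q=q_{t+1}$. If it belongs to $rS$, apply (9) to $q=q_{t+1}\circ E_{-\sigma}$, and use $|q-q_{t+1}|=O(\sigma)$. In both cases the seminorm of $q_{t+1}$ on the remaining points is $O(\sigma)$. Taking $\sigma$ small enough completes the induction. ∎

*Proof of Theorem 2(iii).* Apply Lemma 6 with $t=M-1$ and a small $\varepsilon$. Put $q=q_{M-1}$ and $r=\varepsilon^{1/\alpha}$. The set $Z=rS\cup r(a+S)$ has $(m+1)2^M$ points. Let $h=0$ on $rS$ and $h=q$ on $r(a+S)$.

Suppose $F=h$ on $Z$. Then $F_r$ vanishes on $S$, so (a) gives $\Lambda F_r=O(r^\nu[F])$. Applying (a) to $F_r(a+\cdot)$ gives

$$r^m\langle d,q\rangle=\langle d,F_r(a+\cdot)\rangle=\Lambda F_r+O(r^\nu[F])=O(r^\nu[F]).$$

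Since $[q]=0$, we have $\langle d,q\rangle=\Lambda q=1+O(\varepsilon)$. Hence $\|h\|_Z\ge1/(C\varepsilon)$.

On the other hand, fix $z\in S$. Rescaling a function supplied by (c) gives a function $G$ that is supported in $B(0,r)$, equals $q$ on $r(S\setminus\{z\})$, and has $[G]\le2$. In particular $\|G\|_{C^\nu}=O(1)$. The function $G(\cdot-ra)$ interpolates $h$ on $Z\setminus\{r(a+z)\}$, and $\theta q-G$ interpolates $h$ on $Z\setminus\{rz\}$.

Thus $h$ has norm $O(1)$ on every proper subset of $Z$. Letting $\varepsilon\to0$ in (6) shows that $W\ge(m+1)2^M$, and part (i) completes the proof. ∎

## 6 Discussion

Blocks of two variables suffice for linear convergence on each instance. The block size needed for a rate shared by all instances is set by the smoothness of the kernel and the dimension of the data. By Lemma 1, the bound constraints do not increase it.

These are worst-case statements. The slow instances use tightly clustered points and a large $c$, and we have not tried to make the exponent $p$ small. Theorem 1 covers integer $\nu$, but Theorem 2 does not, because the embedding used in Lemma 4 fails there. For $\nu>2$ and $D\geq 2$ we have determined the leading term of $\log\tau^*$ but not the numerical value of $\tau^*$. By Theorem 2(i), finding that value is the same problem as finding the sharp finiteness number.
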